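# No-Regret Caching under Correlated Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A caching policy can have sublinear regret on arbitrary request sequences while seeing only a sample of the requests. Ben Mazziane, Faticanti, Alouf and Neglia proved a regret bound of $O(\sqrt{BCT}/p)$ for cache size $C$, batch size $B$ and $T$ requests, when each request is observed independently with probability $p$. We show that independence can be replaced by a bound on second moments. If the observations are only pairwise independent, a gradient-based policy has regret $O\big(\sqrt{CT(B+\log^3(4T/C)/p)}\big)$, which is optimal up to the logarithm. In the same regime, the earlier policy suffers regret $\Omega(T^{5/9})$ for every noise level. Under long-range dependence with Hurst exponent $H>1/2$ and amplitude $\sigma$, we show that the minimax regret is of order $\min\{T,\sqrt{BCT}+\sigma C^{1-H}T^H\}$. The regret upper bounds do not depend on the catalog size, and the amortized time per request is $O(1)$ as $T\to\infty$.

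**Index Terms:** Caching, online learning, dependent sampling.

## I. Introduction

A cache stores a small part of a catalog in order to serve as many requests as possible locally. Online learning provides policies for this task that need no model of the requests [2]–[5]. Their performance is measured by the *regret*, the expected number of misses in excess of the best fixed cache.

The component that selects the files often sees only part of the traffic. Ben Mazziane et al. [1] model this by revealing each request independently with probability $p$, a regime they call Bernoulli Partial Observability (BPO). They prove that NFPL, a perturbed-leader policy, has regret $O(\sqrt{BCT}/p)$ in this regime.

That theorem assumes nothing about the requests, but it assumes full independence of the observations. Common sampling mechanisms do not provide this:

- A sampler based on a universal hash of the request number guarantees only pairwise independence.
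- Routing by user reveals or hides whole sessions.
- Reports sent over a congested link are lost in bursts, and network traffic can be long-range dependent [6].

In these cases the past can say a great deal about whether the next request will be observed, and the usual unbiasedness argument fails.

### A. Contributions

We study *Correlated Partial Observability* (CPO). Each request is observed with probability $p$. The joint law of the observations is unknown and arbitrary, subject to a bound on the variance of sampled request counts.

*Our main result is that this variance bound alone controls the regret. No independence, martingale or mixing condition is needed.*

Theorem 2 gives a regret bound for every variance profile. Theorem 3 shows that it is tight up to a constant under long-range dependence, and up to a factor $O(\log^{3/2}(4T/C))$ under pairwise independence. Theorem 4 shows that a better analysis of NFPL could not give this result. Theorem 5 shows that asymptotically constant amortized time is preserved.

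The policy is assembled from known parts. The new ingredient is Lemma 3, a deterministic, dimension-free inequality for the difference of two projected gradient trajectories.

### B. Road map

Section II defines the model and Section III reviews earlier work. Section IV presents the policy and its guarantees, and Section V concludes. Full proofs are in the supplementary material. We report no experiments.

## II. Problem Formulation

The catalog has $N$ files and the cache holds exactly $C<N$ of them. The requests are $\mathbf f=(f_1,\dots,f_T)$, with $T\ge C$. Request $t$ is a hit if $f_t$ belongs to the current cache $S(t)$. After it is served, the policy learns $f_t$ if $\delta_t=1$ and does not learn it if $\delta_t=0$. The cache may change only after requests whose index is a multiple of $B$.

An *instance* consists of a sequence $\mathbf f$ and a law for $(\delta_t)_t$. An oblivious adversary chooses both, so the law may be tailored to $\mathbf f$. The policy is not told the law, and its own randomness is independent of $(\delta_t)_t$. The regret of a policy $\mathcal A$ on a class of instances is

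$$
\mathcal R_T(\mathcal A)=\sup_{\text{instances}}\Big(\max_{|S|=C}\sum_{t=1}^T\mathbb 1(f_t\in S)-\mathbb E\sum_{t=1}^T\mathbb 1(f_t\in S(t))\Big).
$$

Let $\omega_t=\delta_t/p$. List the times at which a given file is requested. A *run* is a set of consecutive entries of such a list.

**Assumption 1 (CPO).** $\Pr(\delta_t=1)=p>0$ for all $t$. There are known numbers $\sigma_j>0$ such that every run $A$ with $|A|=2^j$ satisfies

$$
\operatorname{Var}\Big(\sum_{t\in A}\omega_t\Big)\le\sigma_j^2\,2^j .
$$

We single out two classes with marginals $p$.

- **Pairwise independence (PI).** Any two of the $\delta_t$ are independent. One can take $\sigma_j^2=1/p$. This class contains BPO.
- **Long-range dependence, $\mathrm{LRD}(\sigma,H)$.** Every set $A$ of times satisfies $\operatorname{Var}(\sum_{t\in A}\omega_t)\le\sigma^2|A|^{2H}$, where $1/2<H\le1$. One can take $\sigma_j=\sigma2^{j(H-1/2)}$. We assume $\sigma^2\ge2/p$, so this class also contains BPO. Singletons already force $\sigma^2\ge(1-p)/p$.

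**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\epsilon_t=\omega_t-1$ | sampling error |
| $J=\lceil\log_2(T/C)\rceil$ | largest relevant scale |
| $L=\log_2(4T/C)$ | upper bound on $J+1$ |
| $\Gamma=\sum_{j=0}^J\sigma_j\sqrt{J-j+1}$ | aggregate dependence |
| $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=C\}$ | fractional cache states |
| $\Pi$, $e_i$ | Euclidean projection on $\mathcal X$, $i$-th unit vector |

## III. Background and Related Work

### A. Online learning from sampled feedback

Weighting each observed round by $1/p$ is standard in label-efficient prediction, where independent sampling multiplies the regret by $1/\sqrt p$ [7]. Ergodic mirror descent [8] allows dependent samples of a fixed objective, but requires mixing. Pairwise independence gives no comparable property, since $O(\log T)$ random bits can determine all $T$ observations.

Our analysis borrows two classical ideas. One is the dyadic decomposition of partial sums from the Rademacher–Menshov inequality. The other is to bound an integral by approximating an irregular path with one of small total variation, obtained from the *play operator* [9]. Łochowski uses such approximations to prove Young-type inequalities [10].

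### B. Online learning for caching

NFPL caches the $C$ files with the largest perturbed observed counts. The perturbation is uniform on $[0,W]^N$, and observed requests may be thinned further with probability $q$. The result we strengthen is the following.

**Theorem 1 (main theorem of [1]).** *Under BPO, with $W=\sqrt{BT/(2C)}$,*

$$
\mathcal R_T(\mathrm{NFPL})\le\frac{2\sqrt{2BC}}{pq}\Big(\sqrt T+\frac{B}{2\sqrt T}\Big).
$$

**Gradient-based policies.** Paschos et al. [2] introduced projected gradient methods for caching. Si Salem et al. [4] treat batches and rounding. The OGB policy of Carra and Neglia [5] projects after every request and refreshes the cache once per batch. These works assume full observation, where the regret without batching is $\Theta(\sqrt{CT})$ for $N\ge2C$ [2], [3].

**Partial observation.** The general lemma in [1] allows dependence within a batch, but requires distinct batches to be independent. We know of no earlier caching guarantee under PI or LRD.

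**Table II. Orders of regret, to be capped at $T$.**

| Regime | NFPL | This paper | Lower bound |
|---|---|---|---|
| BPO | $O(\sqrt{BCT}/p)$ [1] | $\sqrt{CT(B+1/p)}$ | matching |
| PI | $\Omega(T^{5/9})$ (Theorem 4) | $\sqrt{CT(B+L^3/p)}$ | $\sqrt{CT(B+1/p)}$ |
| LRD | no guarantee known | $\sqrt{BCT}+\sigma C^{1-H}T^H$ | matching |

## IV. The Weighted OGB Caching Policy

### A. Policy description

The policy, W-OGB, combines the update of [5] with importance weights and Madow's systematic sampling [11]. For $x\in\mathcal X$, let $P_i=x_1+\dots+x_i$. Define $\operatorname{Round}(x,U)$ as the set of files $i$ for which $(P_{i-1},P_i]$ meets $U+\mathbb Z$. This set has exactly $C$ elements. For uniform $U$, it contains $i$ with probability $x_i$.

**Algorithm 1: W-OGB with step size $\eta$.**

1. Set $x_0=(C/N,\dots,C/N)$, draw $U$ uniformly in $[0,1)$, and cache $\operatorname{Round}(x_0,U)$.
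2. After request $t$, set $x_t=\Pi(x_{t-1}+\eta\,\omega_te_{f_t})$. An unobserved request leaves the state unchanged.
3. If $B$ divides $t$, cache $\operatorname{Round}(x_t,U)$.

Thinning with probability $q$ needs no separate treatment. It replaces $p$ by $pq$ and adds $(1-q)/(pq)$ to each $\sigma_j^2$.

### B. Regret guarantees

**Theorem 2.** *Let $V=B+1/p+\Gamma^2$ and $\eta_0=\sqrt{C/(TV)}$. Under Assumption 1, for every $\eta\in[\eta_0/2,\eta_0]$,*

$$
\mathcal R_T(\text{W-OGB})\le250\sqrt{CTV}.
$$

**Difficulty in proving Theorem 2.** The standard analysis controls the regret on the weighted sample. Passing to the true requests leaves the term $\mathbb E\sum_t\epsilon_tx_{t-1,f_t}$. Under BPO every summand has mean zero. Under CPO the state is a nonlinear function of past errors, and these may determine $\epsilon_t$. The capacity constraint also couples all files, so they cannot be treated one at a time.

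*Sketch of the proof.* We compare $x_t$ with the deterministic trajectory obtained under full observation. Their difference follows a linear recursion whose coefficients depend on the errors. We bound the effect of the errors uniformly over all possible coefficients, which makes that dependence harmless. The bound is effective when the partial sums of the errors have a single amplitude. A dyadic decomposition reduces the general case to this one and uses only second moments. The full proof is in Supplement A.

**Corollary 1.** *The regret of W-OGB is:*

1. *$O\big(\sqrt{CT(B+L^3/p)}\big)$ under PI;*
2. *$O_H\big(\sqrt{BCT}+\sigma C^{1-H}T^H\big)$ under $\mathrm{LRD}(\sigma,H)$;*
3. *$o(T)$ for fixed $B,C,p$, whenever $\operatorname{Cov}(\delta_s,\delta_t)\le\rho(|s-t|)$ for a known function $\rho$ that decreases to zero.*

**Weak dependence.** When conditioning on one observation changes few others, a simpler argument avoids the logarithm.

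**Proposition 1.** *Suppose that the marginals equal $p$. Suppose also that, for each $t$, the law of $(\delta_s)_{s<t}$ can be coupled with its conditional law given $\delta_t=1$ at expected Hamming distance at most $D$. Let $V'=B-1+(1+2D)/p$ and $\eta=\sqrt{C/(TV')}$. Then $\mathcal R_T(\text{W-OGB})\le\sqrt{CTV'}$.*

Independently sampled sessions of at most $g$ requests satisfy this with $D=g-1$. Under BPO we have $D=0$, and the bound is smaller than that of Theorem 1 for all parameters. This last case is a routine combination of [5] and [7], included for comparison.

**Tightness of the regret bound.**

**Theorem 3.** *There is a universal $c>0$ such that, for $N\ge2C$, every policy has regret at least*

1. *$c\min\{T,\sqrt{CT(B+1/p)}\}$ under BPO, and hence under PI and LRD;*
2. *$c\min\{T,\sigma C^{1-H}T^H\}$ under $\mathrm{LRD}(\sigma,H)$, if $p\le1/2$.*

Part 1 is a standard testing argument. In part 2, the sampling bias exactly hides the differences in popularity on a random subset of the files. Thus, for $N\ge2C$ and $p\le1/2$, the minimax regret under LRD is

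$$
\Theta_H\Big(\min\big\{T,\ \sqrt{BCT}+\sigma C^{1-H}T^H\big\}\Big).
$$

Under PI, the bounds match when $B\ge L^3/p$. Otherwise they differ by a factor $O(L^{3/2})$.

**NFPL needs more than pairwise independence.**

**Theorem 4.** *Let $C=B=q=1$ and $p=1/2$. There are $c>0$ and arbitrarily large horizons $T$, with $N=\Theta(T^{2/9})$, such that all three variants of NFPL have regret at least $cT^{5/9}$ under PI, for every $W>0$.*

*Sketch of the proof.* On a rare event, the sampler lifts a random pair of files above all others. It then times the errors on the first file according to the request pattern of the second. These patterns are orthogonal, so the manipulation can be hidden from all pairwise statistics. See Supplement D.

On the same instances, W-OGB has regret $O(\sqrt T\log^{3/2}T)$.

### C. Amortized time complexity

We count arithmetic operations at unit cost.

**Theorem 5.** *Let $T\ge C/p$ and $\eta=p/\lceil p/\eta_0\rceil$, which lies in $[\eta_0/2,\eta_0]$. W-OGB can be implemented in expected amortized time $O\big(1+N^2(C/T)^{1/4}\big)$ per request.*

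*Sketch of the proof.* All nonzero increments have the same size, so the sorted structure of [5] can be replaced by a circular list. Most recomputations of the rounded set can be skipped, because the $P_i$ are usually far from $U+\mathbb Z$. See Supplement E.

### D. Trade-off between robustness and time complexity

For fixed $N$ and $C$, both W-OGB and the lazy variant of NFPL take $O(1)$ amortized time as $T\to\infty$. The bound for lazy NFPL reaches this limit at much shorter horizons. NFPL therefore remains attractive when the sampler is known to be independent, while W-OGB keeps its guarantee when it is not.

## V. Conclusion

Near-optimal caching from sampled requests requires only control of the variance of sampled counts. We determined the minimax regret under long-range dependence up to constants, and under pairwise independence up to a logarithmic factor. We do not know whether any logarithm is necessary in the latter case. Adapting to an unknown variance profile is also open.

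## Supplementary Material

### A. Proof of Theorem 2

The projection has the form $\Pi(y)_i=\operatorname{clip}(y_i-\lambda)$. Here clip truncates to $[0,1]$, and the scalar $\lambda$ makes the coordinates sum to $C$. If $y=x+\Delta e_f$ with $x\in\mathcal X$ and $\Delta\ge0$, one can take $\lambda\in[0,\Delta]$. Coordinate $f$ then increases by at most $\Delta$, and no other coordinate increases.

For arrays $c=(c_{t,i})$ and $d=(d_{t,i})$, define

$$
\|c\|_1=\sum_{t,i}|c_{t,i}|,\qquad
\operatorname{osc}(c)=\max_i\max_{s\le t}\Big|\sum_{k=s}^tc_{k,i}\Big|,\qquad
I(c,d)=\sum_{t=1}^T\langle c_t,d_{t-1}\rangle .
$$

We identify a scalar sequence such as $\epsilon$ with the array $(\epsilon_te_{f_t})_t$.

**Lemma 1.** *On every instance with marginals $p$, the regret is at most*

$$
\frac C{2\eta}+\frac{\eta T}2\Big(B-1+\frac1p\Big)+\mathbb E\,I(\epsilon,x).
$$

*Proof.* Let $x^*$ be the indicator of the best fixed cache. It is deterministic, and $\|x_0-x^*\|_2^2\le C$. Since $\Pi$ is nonexpansive, telescoping $\|x_t-x^*\|_2^2$ gives

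$$
\sum_t\omega_t(x^*_{f_t}-x_{t-1,f_t})\le\frac C{2\eta}+\frac\eta2\sum_t\omega_t^2 .
$$

Substitute $\omega_t=1+\epsilon_t$ on the left and take expectations, using $\mathbb E\epsilon_t=0$ and $\mathbb E\omega_t^2=1/p$. This proves the case $B=1$.

In general, request $t$ is served from $x_\tau$ with $\tau=B\lfloor(t-1)/B\rfloor$, and

$$
x_{t-1,f_t}-x_{\tau,f_t}\le\eta\sum_{\tau<s<t}\omega_s.
$$

The expectations of the right-hand sides sum to at most $\eta T(B-1)/2$. ∎

Call $d$ a *response* to an array $b$ if $d_0=0$ and there are $a_{t,i}\in[0,1]$ and $\mu_t\in\mathbb R$ such that

$$
d_{t,i}=a_{t,i}\,(d_{t-1,i}+b_{t,i}-\mu_t),\qquad\sum_id_{t,i}=0. \tag{1}
$$

Its *energy* is $Q=2I(b,d)+\sum_t\|b_t\|_2^2$. The *trajectory driven by* an array $g$ is defined by $y_0=x_0$ and $y_t=\Pi(y_{t-1}+g_t)$.

**Lemma 2.** *The difference of the trajectories driven by $g$ and $g'$ is a response to $g-g'$. For fixed coefficients $(a_{t,i})$, each $b$ has a unique response, its energy is nonnegative, and $b\mapsto\sqrt{Q(b)}$ is a seminorm.*

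*Proof.* The first claim holds because clip is nondecreasing and 1-Lipschitz. The scalar $\mu_t$ is the difference of the two values of $\lambda$.

Now fix the coefficients. If $a_t=0$, then $d_t=0$. Otherwise (1) forces $\mu_t=\langle a_t,d_{t-1}+b_t\rangle/\sum_ia_{t,i}$. So $d$ is linear in $b$, and $Q$ is a quadratic form. By (1),

$$
\|d_t\|_2^2\le\sum_id_{t,i}(d_{t-1,i}+b_{t,i}-\mu_t)=\langle d_t,d_{t-1}+b_t\rangle .
$$

Hence $\|d_t\|_2\le\|d_{t-1}+b_t\|_2$, and

$$
Q=\sum_t\big(\|d_{t-1}+b_t\|_2^2-\|d_{t-1}\|_2^2\big)\ge\|d_T\|_2^2\ge0 .
$$

The square root of a nonnegative quadratic form is a seminorm. ∎

**Lemma 3.** *Let $d$ be a response to $b$, with energy $Q$. For every array $c$,*

$$
|I(c,d)|\le2\sqrt{Q\operatorname{osc}(c)\|c\|_1}+3\operatorname{osc}(c)\|b\|_1. \tag{2}
$$

*Moreover,*

$$
Q\le29\operatorname{osc}(b)\|b\|_1. \tag{3}
$$

*Proof.* Fix $R>0$. We construct an array $w$ within $2R$ of $d$ that has small total variation.

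Let $u_0=0$, and let $u_t$ be the point of $[-R,R]$ nearest to $u_{t-1}+\mu_t$. Put $\nu_t=u_{t-1}+\mu_t-u_t$. These are the increments of the play operator. If $\nu_t\ne0$, then $u_t=R\operatorname{sign}(\nu_t)$. Define

$$
\theta(g)=\operatorname{sign}(g)(|g|-R)^+,\qquad \psi(w)=\tfrac12w^2+R|w|,
$$

$$
w_{t,i}=\theta(d_{t,i}+u_t),\qquad w'_{t,i}=\theta(d_{t-1,i}+u_{t-1}+b_{t,i}).
$$

Then $w_0=0$ and $|w_{t,i}-d_{t,i}|\le2R$. We claim that

$$
R\,|w_{t,i}-w'_{t,i}|\le\psi(w'_{t,i})-\psi(w_{t,i})-\nu_td_{t,i}. \tag{4}
$$

Write $g'=d_{t-1,i}+u_{t-1}+b_{t,i}$ and drop the indices $t,i$. Equation (1) becomes $d=a(g'-u-\nu)$. Let $\varrho$ be the distance from $w$ to the segment with endpoints $0$ and $w'$. Since $|w-w'|=|w'|-|w|+2\varrho$, inequality (4) is equivalent to

$$
2R\varrho\le\tfrac12(w'^2-w^2)-\nu d. \tag{5}
$$

If $\nu=0$, then $d+u$ lies between $u$ and $g'$. So $w$ lies between $0$ and $w'$, and (5) holds. By symmetry, it remains to treat $\nu>0$, for which $u=R$.

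- If $d>0$, then $w=d$ and $g'-R-\nu\ge d$, so $w'\ge w+\nu$. Thus $\varrho=0$ and $\frac12(w'^2-w^2)\ge\nu d$.
- If $-2R\le d\le0$, then $w=\varrho=0$, and the right side of (5) is nonnegative.
- If $d<-2R$, then $w=d+2R<0$ and $g'\le d+R+\nu$, so $w'\le w+\nu$. Thus $\varrho\le\nu$ and $\frac12(w'^2-w^2)\ge w(w'-w)\ge w\nu$. The right side of (5) is at least $\nu(w-d)=2R\nu$.

This proves (4).

Next, $\psi(\theta(g))=\frac12g^2-\frac12\min\{g^2,R^2\}$, and the subtracted function is $R$-Lipschitz. Together with $|u_{t-1}|\le R$, this gives

$$
\psi(w'_{t,i})-\psi(w_{t-1,i})\le d_{t-1,i}b_{t,i}+\tfrac12b_{t,i}^2+2R|b_{t,i}|. \tag{6}
$$

Sum (4) over $i$ and $t$. The terms $\nu_td_{t,i}$ cancel, because $\sum_id_{t,i}=0$. Using (6), telescoping, and $\psi\ge0$, we obtain

$$
R\sum_{t,i}|w_{t,i}-w'_{t,i}|\le Q/2+2R\|b\|_1.
$$

Since $|w'_{t,i}-w_{t-1,i}|\le|b_{t,i}|$,

$$
\sum_{t,i}|w_{t,i}-w_{t-1,i}|\le\frac Q{2R}+3\|b\|_1 .
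$$

Summation by parts gives $I(c,w)=\sum_s\langle w_s-w_{s-1},\sum_{t>s}c_t\rangle$. Therefore

$$
|I(c,d)|\le2R\|c\|_1+\operatorname{osc}(c)\Big(\frac Q{2R}+3\|b\|_1\Big).
$$

Taking the infimum over $R$ proves (2).

Finally, let $X=\operatorname{osc}(b)\|b\|_1$, so that $\sum_t\|b_t\|_2^2\le X$. Inequality (2) with $c=b$ gives $Q\le4\sqrt{QX}+7X$. Hence $Q\le(2+\sqrt{11})^2X\le29X$. ∎

The variance bound of Assumption 1 is used only in the next lemma.

**Lemma 4.** *There is a decomposition $\epsilon=\epsilon^0+\sum_{j<J}\sum_{k=0}^{J-j}\epsilon^{j,k}$ into scalar sequences such that*

$$
\Lambda=\|\epsilon^0\|_1,\qquad Y=\sum_{j,k}\sqrt{\operatorname{osc}(\epsilon^{j,k})\|\epsilon^{j,k}\|_1},\qquad Z=\sum_{j,k}\operatorname{osc}(\epsilon^{j,k})
$$

*satisfy $\mathbb E\Lambda\le2\Gamma\sqrt{CT}$, $\ \mathbb EY^2\le10\,T\Gamma^2$, and always $Z\le10\,\Gamma\sqrt{T/C}$.*

*Proof.* Let $\xi_i(n)$ be the sum of the errors over the first $n$ requests for file $i$. Put $\xi_i^j(n)=\xi_i(2^j\lfloor n/2^j\rfloor)$. Then

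$$
\xi_i=\xi_i^J+\sum_{j<J}(\xi_i^j-\xi_i^{j+1}).
$$

The function $\xi_i^j-\xi_i^{j+1}$ vanishes where $\lfloor n/2^j\rfloor$ is even. On a range where $\lfloor n/2^j\rfloor$ equals an odd number $l$, it has the constant value $h=\xi_i(l2^j)-\xi_i((l-1)2^j)$. Call this piece a *pulse* of level $j$ and height $h$.

The heights at level $j$ are sums over disjoint deterministic runs of length $2^j$. Over all files there are at most $T/2^j$ of them, so $\mathbb E\sum h^2\le T\sigma_j^2$.

Let $r_{j,k}=\sigma_j2^{(j+k)/2}$. Assign a level-$j$ pulse to the smallest $k\in\{0,\dots,J-j\}$ with $|h|\le r_{j,k}$. Call the pulse *tall* if there is no such $k$. Let $\epsilon^{j,k}$ be the sequence whose per-file partial sums are the pulses assigned to $(j,k)$. Let $\epsilon^0$ collect the increments of the tall pulses and of the $\xi_i^J$.

Pulses of one file and one level have disjoint supports. Hence $\operatorname{osc}(\epsilon^{j,k})\le2r_{j,k}$, and each pulse contributes at most $2|h|$ to $\|\epsilon^{j,k}\|_1$. Since $2^J\le2T/C$,

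$$
Z\le\frac{2\cdot2^{J/2}}{1-2^{-1/2}}\sum_{j<J}\sigma_j\le10\,\Gamma\sqrt{T/C}.
$$

A pulse assigned to $(j,k)$ satisfies $r_{j,k}|h|\le r_{j,0}^2+\sqrt2h^2$. Thus

$$
\sum_k\mathbb E\big[\operatorname{osc}(\epsilon^{j,k})\|\epsilon^{j,k}\|_1\big]\le4(1+\sqrt2)T\sigma_j^2\le10\,T\sigma_j^2 .
$$

Cauchy–Schwarz over $k$ and Minkowski's inequality over $j$ give $(\mathbb EY^2)^{1/2}\le\sqrt{10T}\,\Gamma$.

A tall pulse satisfies $|h|\le h^2/(\sigma_j2^{J/2})$. The functions $\xi_i^J$ have at most $T/2^J$ jump positions in total, and each jump has expected absolute size at most $\sigma_J2^{J/2}$. Therefore

$$
\mathbb E\Lambda\le2T\,2^{-J/2}\sum_{j\le J}\sigma_j\le2\Gamma\sqrt{CT}.\qquad∎
$$

*Proof of Theorem 2.* If $T<C/p$, the claimed bound exceeds $T$. Otherwise $\eta\le\sqrt{Cp/T}\le p$, so $\eta|\epsilon_t|\le1$. Lemma 4 gives $\eta Z\le10$. Hence $\eta|\epsilon_t^0|\le\eta(|\epsilon_t|+Z)\le11$.

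Let $\epsilon'=\epsilon-\epsilon^0$. Let $z$ and $y$ be the trajectories driven by $(\eta e_{f_t})_t$ and $(\eta(1+\epsilon'_t)e_{f_t})_t$, respectively. Since $z$ is deterministic, $\mathbb EI(\epsilon,z)=0$. For every realization,

$$
I(\epsilon,x-z)=I(\epsilon^0,x-z)+I(\epsilon',y-z)+I(\epsilon',x-y).
$$

*First term.* The entries of $x-z$ lie in $[-1,1]$, so this term is at most $\Lambda$.

*Second term.* The array $y-z$ is a response to $\eta\epsilon'$. Fix its coefficients. The triangle inequality of Lemma 2, followed by (3) for each $\eta\epsilon^{j,k}$, gives

$$
2\eta\,I(\epsilon',y-z)\le Q(\eta\epsilon')\le29\eta^2Y^2 .
$$

*Third term.* The array $x-y$ is a response to $\eta\epsilon^0$ and has entries in $[-1,1]$. Its energy is therefore at most $2\eta\Lambda+11\eta\Lambda$. Applying (2) with each $c=\epsilon^{j,k}$ gives

$$
I(\epsilon',x-y)\le2Y\sqrt{13\eta\Lambda}+3Z\eta\Lambda\le\eta Y^2+43\Lambda .
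$$

Adding the three bounds and using Lemma 4,

$$
\mathbb EI(\epsilon,x)\le15.5\,\eta\,\mathbb EY^2+44\,\mathbb E\Lambda\le155\,\eta T\Gamma^2+88\,\Gamma\sqrt{CT}\le243\sqrt{CTV}.
$$

The other two terms in Lemma 1 sum to at most $1.5\sqrt{CTV}$. ∎

### B. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Under PI, $\Gamma^2\le(J+1)^3/p$.

Under LRD,

$$
\Gamma\le\sigma2^{J(H-1/2)}\sum_{l\ge0}2^{-l(H-1/2)}\sqrt{l+1}=O_H\big(\sigma(T/C)^{H-1/2}\big).
$$

The term $1/p\le\sigma^2$ is absorbed.

In the third case, one can take $\sigma_j^2=1/p+2p^{-2}\sum_{k=1}^{2^j}\rho(k)=o(2^j)$. Dominated convergence gives $\Gamma=o(2^{J/2})$, so $\Gamma\sqrt{CT}=o(T)$. ∎

*Proof of Proposition 1.* The argument is a size-bias coupling, as in Stein's method. We have

$$
\mathbb E[\epsilon_tx_{t-1,f_t}]=\mathbb E[x_{t-1,f_t}\mid\delta_t=1]-\mathbb E[x_{t-1,f_t}].
$$

By nonexpansiveness, changing one $\delta_s$ moves every later state by at most $\eta/p$ in Euclidean norm. Thus $\mathbb EI(\epsilon,x)\le\eta TD/p$, and Lemma 1 gives the result. ∎

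### C. Proof of Theorem 3

Both parts follow Assouad's method. Use $2C$ files $(k,\iota)$, with $1\le k\le C$ and $\iota=\pm1$. Draw $\zeta\in\{\pm1\}^C$ uniformly. For $\gamma\le1/2$, give file $(k,\iota)$ popularity $(1+\gamma\iota\zeta_k)/(2C)$. Let $S^*=\{(k,\zeta_k):k\le C\}$.

The hit probability of a cache $S$ is below that of $S^*$ by at least $\frac\gamma{2C}|S\triangle S^*|$. Let $m_k(S,\zeta_k)$ count the files of pair $k$ in $S\triangle S^*$. Note that $m_k(S,1)+m_k(S,-1)=2$. In both constructions below, $f_t$ is independent of $S(t)$ given $\zeta$. Averaging over instances therefore gives

$$
\mathcal R_T\ge\frac\gamma{2C}\sum_{t,k}\mathbb E\,m_k(S(t),\zeta_k). \tag{7}
$$

**Part 1.** Draw one file independently for each batch, and repeat it throughout the batch. A batch reveals its file with probability at most $\min\{1,pB\}$.

Flipping $\zeta_k$ changes the law of a revealed file by Kullback–Leibler divergence $\frac\gamma C\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2/C$. With $K=\max\{B,1/p\}$, the divergence between the histories preceding any batch is at most $3\gamma^2T/(CK)$.

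Take $\gamma=\frac13\min\{1,\sqrt{CK/T}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb Em_k\ge1/2$, and (7) gives $\mathcal R_T\ge\gamma T/4$.

**Part 2.** Draw the requests independently given $\zeta$. Set

$$
n=\lceil2T/C\rceil,\qquad\gamma=\min\{1/2,\ \sigma n^{H-1}/3\},\qquad\beta_{k,\iota}=\frac1{1+\gamma\iota\zeta_k}-1 .
$$

Then $|\beta_{k,\iota}|\le2\gamma\le1$.

For fixed $(\zeta,\mathbf f)$, define the observation law as follows. Draw independent fair signs $\kappa_1,\dots,\kappa_C$. Given the signs, observe the requests independently. A request for $(k,\iota)$ among the first $n$ requests for pair $k$ is observed with probability $p(1+\kappa_k\beta_{k,\iota})\in[0,1]$. Every other request is observed with probability $p$.

All marginals equal $p$. For any set $A$, conditioning on the signs gives

$$
\operatorname{Var}\Big(\sum_{t\in A}\omega_t\Big)\le\frac{|A|}p+4\gamma^2|A|\min\{|A|,n\}\le\Big(\frac1p+4\gamma^2n^{2-2H}\Big)|A|^{2H}\le\sigma^2|A|^{2H}.
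$$

So every instance constructed belongs to $\mathrm{LRD}(\sigma,H)$.

Fix $t$ and $k$. Condition on the signs $\kappa$, on the sequence of requested pairs, and on all coordinates of $\zeta$ except $\zeta_k$. This leaves $\zeta_k$ uniform.

Suppose that $\kappa_k=1$ and that pair $k$ was requested at most $n$ times before $t$. By Markov's inequality, this event has probability at least $1/4$. Each of those requests is independently seen as $(k,1)$ with probability $p/2$, seen as $(k,-1)$ with probability $p/2$, and otherwise unseen. Hence $S(t)$ is conditionally independent of $\zeta_k$, and the conditional mean of $m_k$ is $1$.

Now (7) gives $\mathcal R_T\ge\gamma T/8$. Since $n\le3T/C$, the claim follows. ∎

### D. Proof of Theorem 4

We use the following fact from the supplement of [1]. Given the observations, the file cached by any NFPL variant has the law of $\arg\max_i(\hat n_i+\gamma_i)$. Here $\hat n$ holds the current observed counts and $\gamma$ is uniform on $[0,W]^N$.

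Let $v$ be a large power of two, and set

$$
M=v^2,\quad G=v^4,\quad\ell=v^5,\quad N=2M,\quad n=4\ell(2M-1),\quad T=Nn=\Theta(v^9).
$$

It suffices to prove regret $\Omega(v^5)$.

If $W>\ell$, request file 1 throughout, under BPO. Each of the first $\ell/2$ requests misses with probability at least $\Pr(\gamma_2-\gamma_1>W/2)=1/8$. The regret is then at least $\ell/16$. From now on assume $W\le\ell$.

**Requests.** Name the files $\mathsf a_1,\dots,\mathsf a_M,\mathsf b_1,\dots,\mathsf b_M$. Delete the constant column of the Sylvester–Hadamard matrix of order $M$. Denote the remaining entries by $\chi_j(k)\in\{\pm1\}$, for $1\le k<M$. These columns are orthogonal and each sums to zero.

A *burst* is a block of consecutive requests for one file. The sequence starts with a warm-up burst of length $4M\ell$ for each file. Then period $k=1,\dots,M-1$ consists of:

1. a burst of length $2\ell$ for each $\mathsf a_i$;
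2. a burst of length $4\ell$ for each $\mathsf b_j$ with $\chi_j(k)=1$;
3. a second burst of length $2\ell$ for each $\mathsf a_i$;
4. a burst of length $4\ell$ for each $\mathsf b_j$ with $\chi_j(k)=-1$.

Each file is requested $n$ times, so the best fixed cache has $n$ hits. There are at most $3M^2$ bursts.

**Observations.** First draw an integer deviation $D_\beta$ for each burst $\beta$, whose length we denote by $L_\beta$. Then, independently in each burst, observe a uniformly random subset of size $L_\beta/2+D_\beta$. By exchangeability within bursts, the observations are fair and pairwise independent provided that

$$
\mathbb ED_\beta=0,\qquad\mathbb ED_\beta^2=L_\beta/4,\qquad\mathbb ED_\beta D_{\beta'}=0\quad(\beta\ne\beta'). \tag{8}
$$

We use the following mutually exclusive scenarios. Deviations that are not mentioned are zero.

- *Attack*, with probability $1/(16v)$. Draw independent uniform indices $i,j$ and independent fair signs $\kappa,\kappa'$. The warm-up bursts of $\mathsf a_i$ and $\mathsf b_j$ get deviations $4\ell\kappa$ and $4\ell\kappa'$. In each period $k$, the first and second bursts of $\mathsf a_i$ get $G\chi_j(k)$ and $-G\chi_j(k)$.
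- *Double repairs*, one for each $\mathsf a_i$ and each period, each with probability $1/(16\ell)$. The two bursts of $\mathsf a_i$ in that period get the same deviation $\pm\ell$, with a fair sign.
- *Single repairs*, one for each burst $\beta$ after the warm-up. That burst gets $\pm L_\beta/2$, with a fair sign. The probability, at most $1/L_\beta$, is chosen to make $\mathbb ED_\beta^2=L_\beta/4$.

These probabilities sum to $O(1/v)$. With the remaining probability, all deviations are zero.

We check (8). All means vanish. The attack contributes exactly $M\ell=L_\beta/4$ to the second moment of each warm-up burst. It contributes $\ell/16$ to that of each later burst of an $\mathsf a_i$.

By orthogonality and the independent signs, the only nonzero cross moment from the attack is $-\ell/16$, between the two bursts of one $\mathsf a_i$ in one period. The double repairs cancel it and raise the two second moments to $\ell/8<L_\beta/4$. The single repairs supply the rest.

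**Hits in one burst.** Let $\Phi(\hat n)=\mathbb E_\gamma\max_i(\hat n_i+\gamma_i)$. Its partial derivatives are the caching probabilities. Condition on the deviations, which determine the counts at all burst boundaries.

Consider a burst with $|D_\beta|\le L_\beta/4$, and let $r=L_\beta/2+D_\beta$. For $s\in[0,r]$, let $\varphi(s)$ be the caching probability of its file when the file's count has grown by $s$. The function $\varphi$ is nondecreasing. Over the burst, $\Phi$ grows by $\Delta\Phi=\int_0^r\varphi$. Put $\bar\varphi=\Delta\Phi/r$.

The unobserved requests are split evenly, in expectation, among $r+1$ gaps. So at each level $s\in\{0,\dots,r\}$, the expected number of requests served is at most $(L_\beta+1)/(r+1)\le L_\beta/r$. The expected number of hits in the burst is thus at most

$$
\frac{L_\beta}r(\Delta\Phi+1)\le2\Delta\Phi-2D_\beta\bar\varphi+4. \tag{9}
$$

For a burst altered by a repair, we use the trivial bound $L_\beta\le2\Delta\Phi+L_\beta$ instead.

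**Total hits.** The terms $2\Delta\Phi$ sum to at most twice the largest final count. This equals $n$ when all deviations vanish, and is at most $n+8\ell$ in every scenario. The warm-up deviations and the repaired bursts add $O(\ell)$, and only on an event of probability $O(1/v)$. Summing (9) therefore gives

$$
\mathbb E[\text{hits}]\le n+O(M^2+\ell/v)-\frac{2G}{16v}\,\mathbb E\Big[\sum_k\chi_j(k)(\bar\varphi_{k,1}-\bar\varphi_{k,2})\,\Big|\,\text{attack}\Big], \tag{10}
$$

where $\bar\varphi_{k,1}$ and $\bar\varphi_{k,2}$ refer to the two bursts of $\mathsf a_i$ in period $k$.

In an attack, every count grows by exactly $2\ell$ per period. Recall that $W\le\ell$. If $\kappa=-1$, then $\mathsf a_i$ is never cached after the warm-up. If $\kappa=1$ and $\kappa'=-1$, it is always cached after the warm-up. In both cases the sum in (10) is zero.

If $\kappa=\kappa'=1$, only $\mathsf a_i$ and $\mathsf b_j$ can be cached. The former is cached with probability $F(\hat n_{\mathsf a_i}-\hat n_{\mathsf b_j})$, where $F$ is the distribution function of a difference of two independent uniforms on $[0,W]$. The function $F$ is concave on $[0,\infty)$, with $F(0)=1/2$ and $F(\ell)=1$. The count difference is zero at the start of every period.

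- If $\chi_j(k)=1$, the difference sweeps $[0,\ell+G]$ in the first burst and $[G-\ell,0]$ in the second. So $\bar\varphi_{k,1}\ge3/4$ and $\bar\varphi_{k,2}\le1/2$, and the summand is at least $1/4$.
- If $\chi_j(k)=-1$, it sweeps $[0,\ell-G]$ and then $[\ell-G,2\ell]$. The summand is nonnegative.

For each $k$, the event $\kappa=\kappa'=\chi_j(k)=1$ has conditional probability $1/8$. The conditional expectation in (10) is thus at least $(M-1)/32$. The regret is at least $v^5/256-O(v^4)$. ∎

### E. Proof of Theorem 5

Let $\Delta=\eta/p$. Then $K=1/\Delta$ is an integer and $\Delta\le\sqrt{C/(pT)}$.

**Fractional state.** As in [5], store a common offset $\lambda$ and keys $k_i$, with $x_i=\Delta(k_i-\lambda)^+$. An observed request for $f$ is processed in three steps:

1. Set $k_f\leftarrow\max\{k_f,\lambda\}+1$.
2. Raise $\lambda$ until $\sum_i\min\{K,(k_i-\lambda)^+\}=CK$.
3. Set $k_f\leftarrow\min\{k_f,\lambda+K\}$.

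Keep the files of positive mass in a circular doubly linked list, ordered by $k_i\bmod1$, with a pointer at $\lambda\bmod1$. This resembles the CLOCK replacement structure. Steps 1 and 3 either leave $f$ in place or insert it just behind the pointer, so they take constant time.

In step 2, the sum is piecewise linear in $\lambda$. Since $K$ is an integer, its breakpoints occur only at list entries. We advance the pointer, maintain the value and slope of the sum, and delete files whose mass reaches zero. Each visited entry costs $O(1)$.

Charge the first visit of an entry to its insertion. Between two successive visits, the rise of $\lambda$ removes one unit from $k_i-\lambda$. One update removes at most two units overall: at most one from $f$, and at most one from all other files together. The total cost is therefore $O(N+T)$.

**Rounding.** One observed request moves each prefix sum $P_i$ by at most $\Delta$. Group the observed requests into blocks of $g=\lceil\Delta^{-1/2}\rceil$. At the start of a block, compute in time $O(N)$ the rounded set and the distance from $\{P_i\}_i$ to $U+\mathbb Z$.

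If this distance exceeds $g\Delta$, the rounded set is constant throughout the block. Otherwise, recompute it after each observed request of the block. The fractional state is independent of $U$, so the second case has probability at most $2Ng\Delta$. Copying a changed set into the cache at the end of a batch is charged to its recomputation.

The expected total cost of rounding is

$$
O\big(N+pT(N/g+N^2g\Delta)\big)=O\big(N+pTN^2\sqrt\Delta\big).
$$

Adding the two costs, dividing by $T$, and using $p\sqrt\Delta\le(C/T)^{1/4}$ proves the theorem. ∎
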